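# Near-Optimal Regret for Online MDPs with Strongly Convex Losses and Unknown Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic MDPs in which an adversary chooses a strongly convex, smooth loss of the occupancy measure in every episode. If the transition is known, the regret over $K$ episodes is logarithmic. If it is unknown, the best existing guarantee is $\tilde O(\sqrt K)$, the same as without curvature. We show that the minimax rate is $\tilde\Theta(K^{1/3})$. For linear mixture MDPs of dimension $d$ and horizon $H$, we give an algorithm with dynamic regret
$$\tilde O\big((d^2H^3+\bar P_K)^{2/3}(K/\mu)^{1/3}\big)$$
plus a term polylogarithmic in $K$. Here $\mu$ is the curvature and $\bar P_K$ is the path length of the comparators, and the algorithm knows neither. We prove a matching lower bound, so not knowing the transition costs as much as an extra path length of $d^2H^3$. When gradients are only $\nu$-Hölder, the same algorithm attains the optimal exponent $\max\{1/3,(1-\nu)/2\}$. Our method builds on the combination of occupancy-measure optimization and policy-based estimation due to Li, Zhao and Zhou (2024a). The new ingredient is a conversion between these two parts whose error shrinks as the learner approaches the comparator.

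## 1 Introduction

Many objectives in reinforcement learning are nonlinear in the occupancy measure of the policy. Examples include exploration, imitation, and steering a population of devices toward a target profile (Hazan et al., 2019; Moreno et al., 2024a). When the objective changes from episode to episode, the natural model is the *online convex MDP* (Rosenberg and Mansour, 2019; Moreno et al., 2025). In episode $k$ the learner plays a policy with occupancy measure $q_k$ and pays $f_k(q_k)$, where $f_k$ is an adversarial convex function. Its dynamic regret against policies with occupancy measures $q^c_1,\dots,q^c_K$ is
$$\text{D-Reg}_K=\sum_{k=1}^K f_k(q_k)-\sum_{k=1}^K f_k(q^c_k).\tag{1}$$
Static regret is the case of a constant comparator.

Many such losses are strongly convex, for instance the tracking loss $\frac12\|q-y_k\|_2^2$. With a known transition, the problem is online convex optimization over a known polytope. Curvature then lowers the static regret from $\sqrt K$ to $\log K$ (Hazan et al., 2007).

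With an unknown transition, the learner can locate its own occupancy measure only to accuracy about $k^{-1/2}$ in episode $k$. Existing analyses pay this error in every episode and obtain $\tilde O(\sqrt K)$. To our knowledge, no rate between $\log K$ and $\sqrt K$ had been ruled out. This leaves a basic question:

*How much does curvature help against adversarial losses when the transition must be learned?*

We show that the minimax regret for strongly convex, smooth losses is $\tilde\Theta(K^{1/3})$, in both tabular and linear mixture MDPs. The upper bound holds against adaptive adversaries and changing comparators. The static lower bound holds even for one fixed quadratic loss that is known in advance. We also determine how much smoothness is needed: the rate stays $K^{1/3}$ for $\nu$-Hölder gradients with $\nu\ge1/3$, and is $K^{(1-\nu)/2}$ for smaller $\nu$. Table 1 places these results among earlier ones.

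**Table 1.** Full-information guarantees. The last two rows assume smooth losses and sufficiently large $K$. Rows marked † show only the dependence on $K$ and $\bar P_K$.

| Reference | Losses | Transition | Regret |
|---|---|---|---|
| Baby and Wang (2022)† | strongly convex | known | $\tilde O(1+K^{1/3}\bar P_K^{2/3})$ |
| Rosenberg and Mansour (2019)† | convex criteria | unknown, tabular | $\tilde O(\sqrt K)$, static |
| Moreno et al. (2025) | convex | unknown, tabular | $\tilde O(H^3S^{3/2}\sqrt{AK})$, static |
| Li et al. (2024a) | linear | unknown, linear mixture | $\tilde O(d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)})$ |
| Upper bound (Theorem 1) | strongly convex | unknown, linear mixture | $\tilde O((d^2H^3+\bar P_K)^{2/3}(K/\mu)^{1/3})$ |
| Lower bound (Theorem 2) | strongly convex | unknown, linear mixture | $\Omega((d^2H^3+\bar P_K)^{2/3}(K/\mu)^{1/3})$ |

We start from an idea of Li et al. (2024a), who study linear rewards and credit Ji et al. (2024) with an earlier use of a similar combination. They optimize globally over occupancy measures with a two-layer ensemble. They then convert the error of the estimated occupancy measure into the error of a value function. Their conversion concerns one policy at a time and costs order $\sqrt K$. We convert the *difference* between the errors of two policies. The resulting bound scales with the square root of the distance between the policies, and curvature can pay for that distance.

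**Organization.** Section 2 discusses related work and Section 3 defines the problem. Section 4 develops the algorithm, Section 5 states the guarantees, and Section 6 concludes. The appendices contain the proofs.

**Notations.** An unmarked norm $\|\cdot\|$ is the $\ell_1$ norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Powers, minima, absolute values and positive parts $x_+$ of vectors are taken entrywise. The Hellinger distance is $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms of the problem parameters.

## 2 Related Work

**Online MDPs with linear or convex losses.** For linear losses, near-minimax rates are known in linear mixture MDPs (Li et al., 2024a) and, even under bandit feedback, in tabular MDPs (Li and Tsuchiya, 2026; Zhang, 2026). Rosenberg and Mansour (2019) introduced convex performance criteria. Moreno et al. (2024a,b) bound static and dynamic regret when the dynamics are known up to an exogenous noise distribution. Moreno et al. (2025) handle fully unknown tabular transitions by adding a bonus to the gradient. None of these bounds improves on $\sqrt K$ under strong convexity. Lin et al. (2026) study concave utilities with linear function approximation.

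**Fast rates from curvature.** On a known decision set, Baby and Wang (2022) obtain dynamic regret of order $K^{1/3}\bar P_K^{2/3}$. In MDPs, fast rates are known for a fixed reward with entropy or KL regularization (Tiapkin et al., 2023; Zhao et al., 2025; Liu, 2026). Those objectives satisfy Bellman equations and have unbounded curvature at the boundary of the simplex. Ours need have neither property, and they change adversarially. Berthet and Perchet (2017) obtain fast rates in stochastic bandits with a strongly convex objective whose optimum is interior.

In linear control with strongly convex costs, the regret is polylogarithmic for known systems and of order $\sqrt K$ for unknown ones (Simchowitz, 2020; Simchowitz and Foster, 2020). That literature also uses curvature to absorb model error.

## 3 Problem Setup

**Online convex MDPs.** The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, and an unknown transition $\mathbb P=(\mathbb P_h)_{h\le H}$. In episode $k$ the learner selects a Markov policy $\pi_k$ and observes a trajectory $(s_{k,1},a_{k,1},\dots,s_{k,H+1})$. The function $f_k$, which may depend on the past, is then revealed. We write $[\mathbb P_hV](s,a)=\sum_{s'}\mathbb P_h(s'|s,a)V(s')$.

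**Definition 1 (Linear mixture MDP; Ayoub et al., 2020).** The transition is $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$ with unknown $\theta^*_h\in\mathbb R^d$ and $\|\theta_h^*\|_2\le B$. The bound $B\ge1$ and the features $\phi$ are known. The features satisfy $\|\sum_{s'}\phi(s'|s,a)V(s')\|_2\le1$ for every $V$ with values in $[0,1]$.

**Occupancy measure.** Let $q_h^{\mathbb P,\pi}(s,a)$ be the probability that $\pi$ visits $(s,a)$ at stage $h$. These vectors form a polytope $\Delta(\mathbb P)$ in $\mathbb R^M$, where $M=HSA\ge3$. The polytope lies in $\mathcal X$, the product of $H$ simplices over state-action pairs. Any $q\in\Delta(\mathbb P)$ is induced by the policy $\pi_h(a|s)\propto q_h(s,a)$, defined arbitrarily at states of zero mass. We put $q_k=q^{\mathbb P,\pi_k}$. The path length of comparators $q^c_k\in\Delta(\mathbb P)$ is $\bar P_K=\sum_{k=2}^K\|q^c_k-q^c_{k-1}\|$.

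**Curvature and smoothness.** Each $f_k:\mathcal X\to\mathbb R$ is convex and comes with a subgradient map satisfying $\|\nabla f_k\|_\infty\le1$. Let $\mathcal B_k(y,x)=f_k(y)-f_k(x)-\langle\nabla f_k(x),y-x\rangle$. For some $\mu\in[0,1/H]$, $\nu\in[0,1]$ and $L\ge0$, we assume that for all $k$ and all $x,y\in\mathcal X$,
$$\textbf{(A1)}\ \ \mathcal B_k(q^c_k,x)\ge\tfrac\mu2\|q^c_k-x\|^2,\qquad\quad\textbf{(A2)}\ \ \mathcal B_k(y,x)\le L\|y-x\|^{1+\nu}.$$

Condition (A1) asks for strong convexity only toward the comparator. It holds for every comparator if $f_k$ is $\mu$-strongly convex in $\ell_1$, and in that case the gradient bound forces $\mu\le1/H$. A modulus $\mu_2$ in $\ell_2$ gives $\mu=\mu_2/M$. In (A2), $\nu=1$ is ordinary smoothness, while $\nu=0$ with $L=2$ always holds.

## 4 The Proposed Algorithm

We first explain where the existing analyses lose $\sqrt K$, and then describe our method.

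### 4.1 Analysis of Two Natural Methods

#### 4.1.1 Framework I: Optimizing over All Plausible Models

Li et al. (2024a) choose $\hat q_k$ among the occupancy measures of all models in a confidence set. For convex losses, their decomposition reads
$$\text{D-Reg}_K=\sum_k\big(f_k(\hat q_k)-f_k(q_k^c)\big)+\sum_k\big(f_k(q_k)-f_k(\hat q_k)\big).$$

**Key Difficulties.** Curvature improves only the first sum. The second is of first order in the *model bias* $\xi_k=\hat q_k-q_k$. Its bound remains of order $\sqrt K$ even if the learner plays the comparator's policy in every episode.

#### 4.1.2 Framework II: Optimizing over One Estimated Model

Alternatively, one can optimize over $\Delta(\hat{\mathbb P}_k)$ for a single estimate and add a bonus, as Moreno et al. (2025) do. The comparator's policy is then also evaluated in $\hat{\mathbb P}_k$. Both sides are biased, so one may hope that the two biases cancel.

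**Key Difficulties.** Bounding the biases separately again gives $\sqrt K$. Cancellation is delicate, because nearby occupancy measures can induce very different policies at rarely visited states. Moreover, the comparators' path length in the estimated model is not controlled by $\bar P_K$.

### 4.2 Our Method: A Localized Conversion

Our algorithm proceeds in epochs. During an epoch it keeps a fixed kernel $\hat{\mathbb P}_k$ and fixed widths $w_k\in[0,1]^M$. We call the widths *valid* if
$$\min\big\{1,\mathrm{Hel}\big(\hat{\mathbb P}_{k,h}(\cdot|s,a),\mathbb P_h(\cdot|s,a)\big)\big\}\le w_{k,h}(s,a)\quad\text{for all }k,h,s,a.$$

> **Algorithm 1.** For $k=1,\dots,K$:
> 1. Obtain $\hat{\mathbb P}_k$ and $w_k$ from the estimator of Section 4.2.3.
> 2. Obtain $z_k$ from the ensemble (2).
> 3. Compute a saddle point $(\hat q_k,r_k)$ of (3).
> 4. Play $\pi_{k,h}(a|s)\propto\hat q_{k,h}(s,a)$ and pass the trajectory to the estimator.
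> 5. Pass $\tilde g_k=\nabla f_k(\hat q_k)+r_k$ to the ensemble.

The algorithm uses one gradient per episode. Each optimization step is a convex program of size polynomial in $S,A,H,d,K$.

#### 4.2.1 Occupancy-measure-based Global Optimization

The ensemble works in the ball $\mathcal Z=\{z\in\mathbb R^M:\|z\|\le4H\}$. This lets it compete with occupancy measures that have been shifted by a bias. Let $p=1+1/\log M$, $n=\lceil\log_2(2K)\rceil$, and $\mathcal H=\{2^{-i}/(72H):1\le i\le n\}$. For each step size $\eta\in\mathcal H$, define the surrogate loss
$$\ell_k^\eta(z)=\eta\langle\tilde g_k,z-z_k\rangle+81\eta^2\|z-z_k\|_p^2.$$
Base-learner $(t,\eta)$ starts in episode $t$. In episode $k\ge t$ it predicts a minimizer $z_k^{t,\eta}$ of $\sum_{j=t}^{k-1}\ell_j^\eta$ over $\mathcal Z$. The meta-algorithm outputs
$$z_k=\frac{\sum_{t\le k,\,\eta}\eta\,\omega_k^{t,\eta}z_k^{t,\eta}}{\sum_{t\le k,\,\eta}\eta\,\omega_k^{t,\eta}},\qquad\omega_k^{t,\eta}=\exp\Big(-\sum_{j=t}^{k-1}\ell_j^\eta(z_j^{t,\eta})\Big).\tag{2}$$
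This adapts the ensembles of van Erven and Koolen (2016) and Zhang et al. (2021) to the $\ell_1$ geometry. Put $\Lambda=\log(nK)+\log M\cdot\log(eK)$.

**Lemma 1.** *Suppose $\|\tilde g_k\|_\infty\le3$ for all $k$. Let $\lambda\in(0,1/H]$ and $\rho\in[0,H]$. Let $I\subseteq[K]$ be an interval, and let $(y_k)_{k\in I}$ have norms at most $3H$ and path length at most $\rho$. Then*
$$\sum_{k\in I}\langle\tilde g_k,z_k-y_k\rangle\le\frac\lambda{20}\sum_{k\in I}\big(\|z_k-y_k\|+2\rho\big)^2+\frac{6480\Lambda}\lambda.$$

#### 4.2.2 Occupancy Measure to Policy Conversion

To turn $z_k$ into a policy, we solve the bilinear game
$$\min_{q\in\Delta(\hat{\mathbb P}_k)}\ \max_{\|r\|_\infty\le2}\ \langle r,z_k-q\rangle-6H\langle w_k,q\rangle.\tag{3}$$
A saddle point satisfies
$$\langle r_k,z_k-\hat q_k\rangle=2\|z_k-\hat q_k\|,\qquad\hat q_k\in\operatorname*{argmax}_{q\in\Delta(\hat{\mathbb P}_k)}\langle r_k+6Hw_k,q\rangle.\tag{4}$$
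Without the bonus $6Hw_k$, this is a form of the constraint reduction of Cutkosky and Orabona (2018). With the bonus, $\pi_k$ is an optimistic policy for the artificial reward $r_k$. The bonus is not added to $\tilde g_k$, so $\|\tilde g_k\|_\infty\le3$.

Let $\gamma_k=\langle q_k,w_k^2\rangle$ be the uncertainty along the played policy, and recall that $\xi_k=\hat q_k-q_k$. The next lemma is the main technical step.

**Lemma 2.** *If the widths are valid, then:*

*(a) $\|\xi_k\|\le18H\sqrt{\gamma_k}$.*

*(b) For every $u\in\Delta(\mathbb P)$,*
$$\langle r_k,u-q_k\rangle\lesssim H\sqrt{\gamma_k\|q_k-u\|}+H^2\gamma_k.$$

*(c) For $j$ and $k$ in the same epoch,*
$$\|\xi_k-\xi_j\|\lesssim H\sqrt{(\gamma_k+\gamma_j)\|q_k-q_j\|}+H^2(\gamma_k+\gamma_j).$$

**Remark 1.** Part (a) is the usual one-policy bound. Parts (b) and (c) gain the square root of a distance. Part (c) says that the bias is nearly constant while the learner stays near one point. A constant bias merely shifts the comparator of the ensemble, and this has only a second-order cost.

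#### 4.2.3 Variance-aware Regression

Lemma 2 involves value functions that the learner does not know, so we need accuracy for all value targets at once. We regress on the indicators of all next states, as Li et al. (2024b) do. The weights reflect both variance and uncertainty, in the manner of Zhou and Gu (2022). Set
$$U=\sqrt d+SK,\qquad D=d\log(1+4BKU)+\log(2H/\delta),\qquad\beta=8\sqrt D.$$
Let $\Theta$ be the convex set of all $\theta$ with $\|\theta\|_2\le B$ that define a transition kernel. All sums over $s'$ below omit terms whose feature is zero.

When an epoch starts at episode $k$, we set $\bar\Sigma_h=\Sigma_{k,h}$ and
$$\hat\theta_h=\operatorname*{argmin}_{\theta\in\Theta}\ \frac{\|\theta\|_2^2}{B^2}+\sum_{j<k}\sum_{s'}\frac{\big(\langle\phi_{j,h}(s'),\theta\rangle-\mathbb 1\{s'=s_{j,h+1}\}\big)^2}{\sigma_{j,h}(s')}.\tag{5}$$
For every episode $k$ of that epoch, $\hat{\mathbb P}_{k,h}$ is the kernel of $\hat\theta_h$, and
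$$c_{k,h}(s'|s,a)=\beta\|\phi(s'|s,a)\|_{\bar\Sigma_h^{-1}},\qquad\sigma_{k,h}=\hat{\mathbb P}_{k,h}+c_{k,h},$$
$$w_{k,h}^2(s,a)=\min\Big\{1,\ 2\sum_{s'}\frac{c_{k,h}^2(s'|s,a)}{\sigma_{k,h}(s'|s,a)}\Big\}.$$
The shorthands $\phi_{j,h}(s')$ and $\sigma_{j,h}(s')$ denote evaluation at $(s_{j,h},a_{j,h})$. The design matrices are
$$\Sigma_{1,h}=B^{-2}I,\qquad\Sigma_{k+1,h}=\Sigma_{k,h}+\sum_{s'}\frac{\phi_{k,h}(s')\phi_{k,h}(s')^\top}{\sigma_{k,h}(s')}.$$
The epoch ends after episode $k$ if $\operatorname{tr}(\bar\Sigma_h^{-1}(\Sigma_{k+1,h}-\bar\Sigma_h))\ge1$ for some $h$. This is a variant of the rare-switching rule of Abbasi-Yadkori et al. (2011).

**Lemma 3.** *The number of epochs satisfies $N\le4HD$. With probability at least $1-\delta$, the widths are valid and $\Gamma:=\sum_{k=1}^K\gamma_k\le1026HD^2$.*

## 5 Theoretical Guarantees

### 5.1 Regret Upper Bound and Lower Bounds

**Theorem 1.** *Let $C=H^3D^2+\Lambda(H^2D+\bar P_K)=\tilde O(d^2H^3+\bar P_K)$. With probability at least $1-\delta$, simultaneously for all comparator sequences and all $(\mu,\nu,L)$ satisfying (A1) and (A2), Algorithm 1 ensures*
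$$\text{D-Reg}_K\lesssim\min\Big\{C^{2/3}(K/\mu)^{1/3},\ \sqrt{HCK}\Big\}+L\,(H^3D^2)^{\frac{1+\nu}2}K^{\frac{1-\nu}2}.$$
*In tabular MDPs, with the count-based estimator of Appendix D, the same bound holds up to logarithmic factors with $d^2$ replaced by $S^2A$.*

**Remark 2.** For $\nu=1$ the last term is $\tilde O(Ld^2H^3)$. For tabular losses that are $\mu_2$-strongly convex in $\ell_2$, the leading static term is $\tilde O(H^{7/3}S^{5/3}A(K/\mu_2)^{1/3})$. For linear losses the algorithm still has $\sqrt K$ regret, but its transition term is a factor $\sqrt H$ larger than that of Li et al. (2024a).

**Theorem 2.** *Let $d\ge2$, $H\ge4$, $0<\mu\le1/(40H)$, $K\ge d^2H^3/\mu^2$ and $0\le\bar P\le\mu^2H^3K$. For every algorithm there are a linear mixture MDP with $B=2$, $S=4$ and $A=2^{d-1}+1$, an oblivious sequence of quadratic losses, and comparators with $\bar P_K\le\bar P$, such that*
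$$\mathbb E[\text{D-Reg}_K]\gtrsim(d^2H^3+\bar P)^{2/3}(K/\mu)^{1/3}.$$
*The losses satisfy (A1), satisfy (A2) with $L=1$ for every $\nu$, and are $(\mu/A)$-strongly convex on all of $\mathcal X$. If $\bar P\le d^2H^3$, one known loss and one fixed comparator suffice.*

**Remark 3.** For $\nu=1$ and $L=1$, Theorems 1 and 2 match in $d,H,K,\mu$ and $\bar P_K$ throughout this range, up to logarithmic factors. The exponential action set hides no gap in the static term, because there $\Lambda H^2D$ is at most $d^2H^2$ times logarithms of $d,H,K,1/\delta$. The path-length term does retain a factor $(\log M)^{2/3}$. Tightness in $d$ refers to the modulus in (A1). For the global modulus of strong convexity, the case $d=2$ gives tightness in all the other parameters.

**Theorem 3.** *Let $H\ge4$ and $\nu\in[0,1)$. For every algorithm there are a linear mixture MDP with $d=B=2$, $S=4$, $A=3$ and a fixed known loss for which the expected static regret is at least $cH^{-2}K^{(1-\nu)/2}-1$, where $c>0$ is an absolute constant. The loss is $1/(24H)$-strongly convex and satisfies (A2) with $L=1$.*

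**Remark 4.** Together, the three theorems show that the minimax static regret has exponent $\max\{1/3,(1-\nu)/2\}$ in $K$. In particular, strong convexity without any smoothness does not improve on $\sqrt K$.

### 5.2 Proof Overview

**Proof Sketch (of Theorem 1).** Split the epochs into intervals on which the comparator moves little. Let $\bar\xi_k$ be the average bias over the interval containing $k$. Then
$$\begin{aligned}f_k(q_k)-f_k(q_k^c)={}&\underbrace{\langle\tilde g_k,z_k-q_k^c-\bar\xi_k\rangle}_{\texttt{ensemble-regret}}+\underbrace{\langle\tilde g_k,\hat q_k-z_k\rangle}_{\texttt{projection-gap}}+\underbrace{\langle r_k,q_k^c-q_k\rangle+\langle\tilde g_k,\bar\xi_k-\xi_k\rangle}_{\texttt{estimation-error}}\\&+\mathcal B_k(q_k,\hat q_k)-\mathcal B_k(q_k^c,\hat q_k).\end{aligned}\tag{6}$$

- *Ensemble regret.* Lemma 1 bounds it by a fraction of the curvature, plus $\tilde O(1/\mu)$ per interval.
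- *Projection gap.* By (4) it is at most $-\|z_k-\hat q_k\|$.
- *Estimation error.* With $X=\sum_k\|q_k-q_k^c\|$, Lemma 2 bounds its main part by a multiple of $H\sqrt{\Gamma X}$.
- *Bregman terms.* The first is at most $L\|\xi_k\|^{1+\nu}$. The second contributes a negative multiple of $\mu X^2/K$.

The maximum of $H\sqrt{\Gamma X}-\mu X^2/K$ over $X$ has order $(H^2\Gamma)^{2/3}(K/\mu)^{1/3}$. ∎

## 6 Conclusion and Future Work

We determined the minimax rate for online MDPs with strongly convex losses and an unknown transition. For smooth losses it is $K^{1/3}$, strictly between the known-transition rate and the rate without curvature.

Our tabular bound is not shown to be tight in $S$ and $A$, and for $\nu<1/3$ we match only the exponent of $K$. It also remains open whether the running time can be made independent of $S$.

## A Proof of Lemma 1

The choice of $p$ gives $\|x\|_p\le\|x\|\le e\|x\|_p$. Hence $|\langle\tilde g_k,x\rangle|\le9\|x\|_p$.

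**Upper bound of meta-regret.** Let $x=\eta\langle\tilde g_k,z_k-z_k^{t,\eta}\rangle$. Since $\eta\le1/(144H)$, we have $|x|\le1/6$, and so
$$\exp(-\ell_k^\eta(z_k^{t,\eta}))\le e^{x-x^2}\le1+x.$$
By (2), the values $x$ weighted by $\omega_k^{t,\eta}$ sum to zero. Give weight one to base-learners that have not yet started. The total weight is then nonincreasing and initially equals $nK$. Consequently, for all $t\le t'$,
$$-\sum_{k=t}^{t'}\ell_k^\eta(z_k^{t,\eta})\le\log(nK).$$

**Upper bound of base-regret.** With respect to $\|\cdot\|_p$, the function $\ell_k^\eta$ is $\alpha$-strongly convex with $\alpha=162\eta^2/\log M$, by Lemma 6. On $\mathcal Z$ its gradient has dual norm at most $9\eta+162\eta^2\cdot8H\le18\eta$.

Let $F_k=\sum_{j=t}^k\ell_j^\eta$. Since $z_k^{t,\eta}$ minimizes $F_{k-1}$, every $z\in\mathcal Z$ at $\ell_p$-distance $x$ from $z_k^{t,\eta}$ satisfies
$$F_k(z)\ge\min_{\mathcal Z}F_{k-1}+\ell_k^\eta(z_k^{t,\eta})-18\eta x+\frac{(k-t+1)\alpha}2x^2\ge\min_{\mathcal Z}F_{k-1}+\ell_k^\eta(z_k^{t,\eta})-\frac{\log M}{k-t+1}.$$
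Minimize over $z$, sum over $k$, and add the meta-regret bound. This gives $-\sum_{k=t}^{t'}\ell_k^\eta(y)\le\Lambda$ for all $y\in\mathcal Z$. Therefore
$$\sum_{k=t}^{t'}\langle\tilde g_k,z_k-y\rangle\le81\eta\sum_{k=t}^{t'}\|z_k-y\|^2+\frac\Lambda\eta.$$
If $\mathcal H$ contains some $\eta\in[\lambda/3240,\lambda/1620]$, we obtain
$$\sum_{k=t}^{t'}\langle\tilde g_k,z_k-y\rangle\le\frac\lambda{20}\sum_{k=t}^{t'}\|z_k-y\|^2+\frac{3240\Lambda}\lambda.\tag{7}$$
Otherwise $\lambda/1620<\min\mathcal H\le1/(72HK)$. Then (7) holds because its left side is at most $24HK$.

**Moving comparators.** Let $I=[t,t']$, and let $\rho'\le\rho$ be the path length of $(y_k)$. If $\rho'=0$, apply (7). Otherwise we sample one increment, as in Maurey's empirical method. Draw $J\in\{t+1,\dots,t'\}$ with $\Pr(J=j)=\|y_j-y_{j-1}\|/\rho'$, and set
$$\tilde y_k=y_t+\rho'\,\frac{y_J-y_{J-1}}{\|y_J-y_{J-1}\|}\,\mathbb 1\{J\le k\}.$$
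Then $\mathbb E_J\tilde y_k=y_k$, $\|\tilde y_k-y_k\|\le2\rho$ and $\tilde y_k\in\mathcal Z$. Apply (7) on $[t,J-1]$ and on $[J,t']$, and take the expectation over $J$. ∎

## B Proof of Lemma 2

### B.1 Main Proof

Fix an epoch, with kernel $\hat{\mathbb P}$ and valid widths $w$. Put $\tilde w=\min\{w,H^{-1/2}\}$. We use two auxiliary lemmas. The first is a total-variance simulation bound of a familiar kind (compare Azar et al., 2017; Wang et al., 2025).

**Lemma 4.** *Let $(\mathbb T,\mathbb T')$ be $(\mathbb P,\hat{\mathbb P})$ or $(\hat{\mathbb P},\mathbb P)$. Let a policy $\pi$ have occupancy measures $o$ under $\mathbb T$ and $o'$ under $\mathbb T'$. Suppose the state-value function of a reward $\zeta\in\mathbb R^M$ under $(\mathbb T',\pi)$ is bounded by $R$ in absolute value. For $\kappa\ge1$ and $\gamma=\langle o,\min\{w^2,1/\kappa\}\rangle$,*
$$|\langle o'-o,\zeta\rangle|\le6\sqrt{R\gamma\langle o,|\zeta|\rangle}+12\kappa R\gamma.$$

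**Lemma 5.** *Let policies $\pi,\pi'$ have occupancy measures $q,q'$ under $\mathbb P$ and $\hat q,\hat q'$ under $\hat{\mathbb P}$. Put $x=q-q'$, $\hat x=\hat q-\hat q'$ and $\tilde\gamma=\langle\hat q,\tilde w^2\rangle$. Then*
$$\|\hat x-x\|\le2H\langle|\hat x|,w\rangle+12H\sqrt{\tilde\gamma\|\hat x\|}+24H^2\tilde\gamma.$$

Let $\tilde\gamma_k=\langle\hat q_k,\tilde w^2\rangle$. Lemma 4 with $\mathbb T=\mathbb P$, $\zeta=\tilde w^2$ and $R=\kappa=1$ gives
$$\tilde\gamma_k\le19\gamma_k.\tag{8}$$
Also, $w\le\tilde w+H\tilde w^2$. By Cauchy–Schwarz, every $y\ge0$ satisfies
$$\langle y,w\rangle\le\sqrt{\|y\|\langle y,\tilde w^2\rangle}+H\langle y,\tilde w^2\rangle.\tag{9}$$

**Part (a).** Apply Lemma 4 with $\mathbb T=\mathbb P$, $\zeta=\operatorname{sign}(\xi_k)$, $R=H$ and $\kappa=1$. It gives $\|\xi_k\|\le6H\sqrt{\gamma_k}+12H\gamma_k$, which suffices when $\gamma_k\le1$. When $\gamma_k>1$, use $\|\xi_k\|\le2H$.

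**Part (b).** In Lemma 5 take $\pi=\pi_k$, and let $\pi'$ induce $u$ under $\mathbb P$. Write $E=\|\hat x-x\|$. By (4), $\langle r_k+6Hw,\hat x\rangle\ge0$. Since $\|r_k\|_\infty\le2$,
$$\langle r_k,u-q_k\rangle\le-\langle r_k,\hat x\rangle+2E\le6H\langle\hat x,w\rangle+2E.$$
Add $E$ to both sides, bound $3E$ by Lemma 5, and use $\hat x+|\hat x|=2\hat x_+$:
$$\langle r_k,u-q_k\rangle+E\le12H\langle\hat x_+,w\rangle+36H\sqrt{\tilde\gamma_k\|\hat x\|}+72H^2\tilde\gamma_k.$$
Because $\hat x_+\le\hat q_k$, inequality (9) bounds the right side by $48H\sqrt{\tilde\gamma_k\|\hat x\|}+84H^2\tilde\gamma_k$. Now $\|\hat x\|\le\|x\|+E$ and $48H\sqrt{\tilde\gamma_kE}\le E+576H^2\tilde\gamma_k$. Cancelling $E$ gives
$$\langle r_k,u-q_k\rangle\le48H\sqrt{\tilde\gamma_k\|q_k-u\|}+660H^2\tilde\gamma_k.$$
The claim follows from (8).

**Part (c).** Take $\pi=\pi_k$ and $\pi'=\pi_j$, so that $E=\|\hat x-x\|=\|\xi_k-\xi_j\|$. Let $\bar\gamma=\tilde\gamma_k+\tilde\gamma_j$. Since $|\hat x|\le\hat q_k+\hat q_j$, Lemma 5 and (9) give
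$$E\le14H\sqrt{\bar\gamma(\|x\|+E)}+26H^2\bar\gamma\le14H\sqrt{\bar\gamma\|x\|}+\frac E2+124H^2\bar\gamma.$$
Rearrange and apply (8). ∎

### B.2 Proofs of Auxiliary Lemmas

**Proof of Lemma 4.** Let $W$ be the value function in the statement, with $W_{H+1}=0$. Put $\iota_h=(\mathbb T'_h-\mathbb T_h)W_{h+1}$. Then
$$W_h(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}[\zeta_h+\iota_h+\mathbb T_hW_{h+1}](s,a).\tag{10}$$
Thus $\langle o',\zeta\rangle=W_1(s_1)=\langle o,\zeta+\iota\rangle$, and it suffices to bound $Y=\langle o,|\iota|\rangle$. Write $Z=\langle o,|\zeta|\rangle$, and let $v_h(s,a)$ be the variance of $W_{h+1}$ under $\mathbb T_h(\cdot|s,a)$.

At a pair with $w^2<1/\kappa$, use the identity
$$\mathbb T'-\mathbb T=2\sqrt{\mathbb T}\big(\sqrt{\mathbb T'}-\sqrt{\mathbb T}\big)+\big(\sqrt{\mathbb T'}-\sqrt{\mathbb T}\big)^2.$$
Summing it against $W_{h+1}-\mathbb T_hW_{h+1}$ gives $|\iota|\le2w\sqrt v+2Rw^2$. At every other pair, $|\iota|\le2R=2\kappa R\min\{w^2,1/\kappa\}$. Cauchy–Schwarz then gives
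$$Y\le2\sqrt{\gamma\langle o,v\rangle}+2\kappa R\gamma.$$

By (10) and Jensen's inequality, $\mathbb E_a(\mathbb T_hW_{h+1})^2\ge W_h^2-2R\,\mathbb E_a(|\zeta_h|+|\iota_h|)$ at every state. Taking expectations under $(\mathbb T,\pi)$ and telescoping,
$$\langle o,v\rangle\le\sum_h\mathbb E\big[W_{h+1}^2(s_{h+1})-W_h^2(s_h)\big]+2R(Z+Y)\le2R(Z+Y).$$
Hence $Y\le\sqrt{8R\gamma Z}+\sqrt{8R\gamma Y}+2\kappa R\gamma$. The bound $\sqrt{8R\gamma Y}\le Y/2+4R\gamma$ completes the proof. ∎

**Proof of Lemma 5.** Let $g=\operatorname{sign}(\hat x-x)$. Let $V',Q'$ be the value functions of $\pi'$ for the reward $g$ under $\mathbb P$. Both are bounded by $H$. Define the action-independent reward
$$\zeta_h(s)=\sum_a\big(\pi_h(a|s)-\pi'_h(a|s)\big)Q'_h(s,a).$$
By Lemma 7, the value function of $\zeta$ under $(\mathbb P,\pi)$ is $V^\pi-V'$, where $V^\pi$ is the value of $\pi$ for $g$. It is therefore bounded by $2H$, and $\langle g,x\rangle=\langle q,\zeta\rangle$.

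To evaluate $\langle g,\hat x\rangle$, write
$$g_h=(Q'_h-V'_h)+(V'_h-\hat{\mathbb P}_hV'_{h+1})+(\hat{\mathbb P}_h-\mathbb P_h)V'_{h+1}.$$
The first part has inner product $\langle\hat q,\zeta\rangle$ with $\hat q$ and zero with $\hat q'$. The second has inner product $V'_1(s_1)$ with both. The third is at most $2Hw$ in absolute value, because $\|p-p'\|\le2\min\{1,\mathrm{Hel}(p,p')\}$. Therefore
$$\|\hat x-x\|=\langle g,\hat x-x\rangle\le\langle\hat q-q,\zeta\rangle+2H\langle|\hat x|,w\rangle.$$

Write $\hat q_h(s)$ for the state marginal. For each state,
$$\hat q_h(s)\|\pi_h(\cdot|s)-\pi'_h(\cdot|s)\|\le\|\hat x_h(s,\cdot)\|+|\hat q_h(s)-\hat q'_h(s)|\le2\|\hat x_h(s,\cdot)\|.$$
So $\langle\hat q,|\zeta|\rangle\le2H\|\hat x\|$. Now bound $\langle\hat q-q,\zeta\rangle$ by Lemma 4 with $\mathbb T=\hat{\mathbb P}$, $\mathbb T'=\mathbb P$, $R=2H$ and $\kappa=H$. ∎

## C Proof of Lemma 3

We omit the stage index $h$ where possible.

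**Size of the design.** Every feature has $\|\phi\|_2\le1$. Also, $\sigma_k\ge\beta\|\phi\|_{\bar\Sigma^{-1}}$ implies $\|\phi\|_2/\sigma_k\le\sqrt{\operatorname{tr}\Sigma_k}$. Hence $\operatorname{tr}\Sigma_{k+1}\le\operatorname{tr}\Sigma_k+S\sqrt{\operatorname{tr}\Sigma_k}$. It follows that
$$\sqrt{\operatorname{tr}\Sigma_k}\le U\ \text{ for }k\le K+1,\qquad\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le2d\log(BU)\le2D.\tag{11}$$

**Concentration.** Define
$$\varepsilon_j=\frac{\phi_j(s_{j,h+1})}{\sigma_j(s_{j,h+1})}-\sum_{s'}\mathbb P_h(s'|s_{j,h},a_{j,h})\frac{\phi_j(s')}{\sigma_j(s')}.$$
It has mean zero given the history through $(s_{j,h},a_{j,h})$, and $\|\varepsilon_j\|_2\le2U$. Let $\mathcal N$ be a $1/(2KU)$-net of the Euclidean ball of radius $B$, with $|\mathcal N|\le(1+4BKU)^d$.

For $v\in\mathcal N$, let $\chi_j$ indicate the predictable event that $\|v\|_{\Sigma_j}\le2$ and $\sigma_j\ge\mathbb P_h$ entrywise. On this event, the variable $\langle v,\phi_j(s_{j,h+1})\rangle/\sigma_j(s_{j,h+1})$ is at most $2/\beta$ in absolute value. Its conditional second moment is at most $v^\top(\Sigma_{j+1}-\Sigma_j)v$. Apply Lemma 8(a) to this variable multiplied by $\chi_j\beta/16$, and take a union bound. With probability at least $1-\delta/2$, for all $h$, $k$ and $v\in\mathcal N$,
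$$\sum_{j<k}\chi_j\langle v,\varepsilon_j\rangle\le\frac\beta{16}\|v\|_{\Sigma_k}^2+\frac{16D}\beta.\tag{12}$$

**Validity.** Under (12), we show by induction over epochs that $\|\hat\theta-\theta^*\|_{\bar\Sigma}\le\beta$. This inequality implies $|\hat{\mathbb P}-\mathbb P|\le c$, and hence $\sigma\ge\mathbb P$, throughout the epoch.

Consider an epoch starting at $k$, and any $v'$ with $\|v'\|_{\Sigma_k}=1$. Then $\|v'\|_2\le B$. Its nearest net point $v$ has $\|v\|_{\Sigma_k}\le2$ by (11). With the induction hypothesis, this gives $\chi_j=1$ for all $j<k$. Replacing $v$ by $v'$ changes the left side of (12) by at most one. Therefore
$$\Big\|\sum_{j<k}\varepsilon_j\Big\|_{\Sigma_k^{-1}}\le\frac\beta4+\frac{16D}\beta+1=\frac\beta2+1.$$
Since $\theta^*\in\Theta$, first-order optimality in (5) gives
$$\|\hat\theta-\theta^*\|_{\Sigma_k}^2\le\Big\langle\hat\theta-\theta^*,\ \sum_{j<k}\varepsilon_j-\theta^*/B^2\Big\rangle.$$
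As $\|\theta^*/B^2\|_{\Sigma_k^{-1}}\le1$, we get $\|\hat\theta-\theta^*\|_{\Sigma_k}\le\beta/2+2\le\beta$. This completes the induction.

Entrywise,
$$\big(\sqrt{\hat{\mathbb P}}-\sqrt{\mathbb P}\big)^2\le\min\{c,\ c^2/\hat{\mathbb P}\}\le2c^2/\sigma.$$
Summing over $s'$ shows that the widths are valid.

**Epochs and total width.** For a given stage and epoch, let $T$ be the final value of the trace in the stopping rule. During that epoch, the determinant grows by a factor of at least $1+T$. Every completed epoch therefore doubles some determinant, and (11) gives $N\le1+2HD/\log2\le4HD$.

If $t_k$ is the increment of the trace in episode $k$, then $w_{k,h}^2(s_{k,h},a_{k,h})\le2\beta^2\min\{1,t_k\}$. The increments before the last episode of an epoch sum to less than one. Each stage and epoch thus contributes at most $2\beta^2\min\{T,2\}\le4\beta^2\log(1+T)$. By (11),
$$\sum_{k,h}w_{k,h}^2(s_{k,h},a_{k,h})\le8\beta^2HD=512HD^2.$$
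Finally, apply Lemma 8(b) to $H^{-1}\sum_hw_{k,h}^2(s_{k,h},a_{k,h})$, whose conditional mean is $\gamma_k/H$. With probability at least $1-\delta/2$, it gives $\Gamma\le1024HD^2+2H\log(2/\delta)\le1026HD^2$. ∎

## D Proof of Theorem 1

We work on the event of Lemma 3, and the rest of the argument is deterministic. From the estimator we use only validity, the bound on $\Gamma$, and
$$H^2\Gamma+\Lambda(HN+\bar P_K)\lesssim C.\tag{13}$$
The regret is at most $2HK$, which proves the claim if $C\ge HK$. Otherwise define
$$\lambda=\max\Big\{\mu,\sqrt{\tfrac C{KH^3}}\Big\}\le\frac1H,\qquad\rho=\Big(\frac C{\lambda^2K}\Big)^{1/3}\le H,\qquad G=C^{2/3}\Big(\frac K\lambda\Big)^{1/3}.$$
The number $G$ equals the minimum in the theorem. Moreover,
$$\frac C{\lambda\rho}=\lambda K\rho^2=\sqrt{CK\rho}=G,\qquad C\le G,\qquad(\lambda-\mu)H^2K\le G.\tag{14}$$
The last inequality holds because $\lambda>\mu$ implies $\rho=H$.

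Split each epoch greedily into maximal intervals within which the comparators have path length at most $\rho$. Each cut can be charged to a separate stretch of path of length greater than $\rho$. The number of intervals is thus at most $N+\bar P_K/\rho\le(HN+\bar P_K)/\rho$.

For $k$ in an interval $I$, let $\bar\xi_k=|I|^{-1}\sum_{j\in I}\xi_j$. Identity (6) follows from the definition of $\mathcal B_k$, together with $\nabla f_k(\hat q_k)=\tilde g_k-r_k$ and $q_k=\hat q_k-\xi_k$. By Jensen's inequality and Lemma 2(a),
$$\sum_k\|\bar\xi_k\|^2\le\sum_k\|\xi_k\|^2\le324H^2\Gamma\lesssim G.\tag{15}$$

**Upper bound of ensemble-regret and projection-gap.** On each interval, apply Lemma 1 to $y_k=q_k^c+\bar\xi_k$. These points have norm at most $3H$ and path length at most $\rho$. We have
$$(\|z_k-y_k\|+2\rho)^2\le4\big(\|z_k-\hat q_k\|^2+\|\hat q_k-q_k^c\|^2+\|\bar\xi_k\|^2+4\rho^2\big).$$
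By (13)–(15), the total ensemble regret is at most
$$\frac\lambda5\sum_k\|z_k-\hat q_k\|^2+\frac\lambda5\sum_k\|\hat q_k-q_k^c\|^2+O(G).$$
By (4), the projection gap in episode $k$ is at most $-\|z_k-\hat q_k\|$. It cancels the first sum, since $\|z_k-\hat q_k\|\le5H$ and $\lambda H\le1$.

**Upper bound of estimation-error.** Let $X=\sum_k\|q_k-q_k^c\|$. Lemma 2(b) and Cauchy–Schwarz give
$$\sum_k\langle r_k,q_k^c-q_k\rangle\lesssim H\sqrt{\Gamma X}+H^2\Gamma.$$
For $j,k$ in one interval, $\|q_k-q_j\|\le\|q_k-q_k^c\|+\|q_j-q_j^c\|+\rho$. Lemma 2(c) and Cauchy–Schwarz give
$$\sum_k\|\bar\xi_k-\xi_k\|\le\sum_I\frac1{|I|}\sum_{j,k\in I}\|\xi_j-\xi_k\|\lesssim H\sqrt{\Gamma(X+K\rho)}+H^2\Gamma.$$
By (13) and (14), the total estimation error is $O(\sqrt{CX}+G)$.

**Combining the terms.** By (A1) and $\|\hat q_k-q_k^c\|\le2H$,
$$-\mathcal B_k(q_k^c,\hat q_k)\le-\frac\lambda2\|\hat q_k-q_k^c\|^2+2(\lambda-\mu)H^2.$$
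After adding the ensemble regret, the coefficient of $\sum_k\|\hat q_k-q_k^c\|^2$ is $-3\lambda/10$. That sum is at least $X^2/(2K)-\sum_k\|\xi_k\|^2$. Using (A2) for the remaining Bregman term,
$$\text{D-Reg}_K\le O\big(\sqrt{CX}+G\big)-\frac{3\lambda X^2}{20K}+L\sum_k\|\xi_k\|^{1+\nu}.$$
The supremum of the first two terms over $X\ge0$ is $O(G)$. By Hölder's inequality and (15), the last term is at most $L(324H^2\Gamma)^{(1+\nu)/2}K^{(1-\nu)/2}$. This proves the bound for linear mixture MDPs.

**Tabular MDPs.** Start a new epoch whenever a visit count becomes positive or reaches twice its positive value at the start of the epoch. Use the empirical kernel at the start of the epoch, chosen arbitrarily at unvisited pairs. For a pair with count $\bar n$ at that time, set
$$w^2=\min\{1,D'/\bar n\},\qquad D'=S\log(K+1)+\log(2MK/\delta).$$
Lemma 9, the inequality $\mathrm{Hel}^2\le\mathrm{KL}$ and a union bound give validity with probability at least $1-\delta/2$. There are $O(M\log(eK))$ epochs. Each triple $(h,s,a)$ contributes at most $1+2D'\log(eK)$ to the realized sum of squared widths. Lemma 8(b) then gives $\Gamma=\tilde O(HS^2A)$ with probability at least $1-\delta/2$. So (13) holds with $C=\tilde O(H^3S^2A+\bar P_K)$, and the argument above applies. ∎

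## E Proof of Theorem 2

**The MDP.** We use hypercube actions, as Zhou et al. (2021) do, and add a neutral action. Let $m=d-1$ and $\mathcal A=\{0\}\cup\{\pm1\}^m$. The states are $\mathsf w$ (initial), $\mathsf c$, $\mathsf g$ and $\mathsf b$.

- From $\mathsf w$, every action moves to $\mathsf c$ with probability $1/H$ and otherwise stays at $\mathsf w$.
- From $\mathsf c$ at stage $h$, action $a$ moves to $\mathsf g$ with probability $\frac12+\langle a,\vartheta_h\rangle$ and otherwise to $\mathsf b$.
- The states $\mathsf g$ and $\mathsf b$ are absorbing.

We always take $m\|\vartheta_h\|_\infty\le1/4$. Let $\mathbb P^0$ be the kernel for $\vartheta=0$, and set
$$\phi(s'|s,a)=\Big(\tfrac{\mathbb P^0(s'|s,a)}{\sqrt2},\ \tfrac a{\sqrt{2m}}\mathbb 1\{s=\mathsf c\}\big(\mathbb 1\{s'=\mathsf g\}-\mathbb 1\{s'=\mathsf b\}\big)\Big),\qquad\theta_h^*=\big(\sqrt2,\sqrt{2m}\,\vartheta_h\big).$$
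This satisfies Definition 1 with $B=2$. The masses of $\mathsf w$ and $\mathsf c$ depend on neither the policy nor $\vartheta$. They satisfy $q_h(\mathsf w)\ge1/e$ for all $h$, and $q_h(\mathsf c)\ge1/(eH)$ for $h\ge2$.

**The quadratic.** Define
$$\psi(v)=5\mu H\sum_h\Big[\sum_{s,a}v_h(s,a)^2+\Big(\sum_s\sum_{a\ne0}v_h(s,a)\Big)^2\Big].$$
Each loss below is $\psi(x-x^0)$, for some $x^0\in\mathcal X$, plus an affine function with slopes in $[-\frac12,\frac12]$. Its gradient is bounded by $20\mu H+\frac12\le1$, and its Bregman divergence is $\psi(y-x)$. For a difference $v$ of two points of $\mathcal X$, every squared quantity in $\psi$ is at most one. Hence
$$\frac{5\mu}{4A}\|v\|^2\le\psi(v)\le10\mu H\|v\|^{1+\nu}.$$
This gives the global strong convexity and (A2).

At each stage, each comparator below charges at most one pair $i$ with a nonzero action. For $v=x-q^c$ with $x\in\mathcal X$, the entries at all other pairs with nonzero actions are nonnegative. Thus
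$$\|v_h\|\le\sum_s|v_h(s,0)|+2|v_h(i)|+\Big|\sum_s\sum_{a\ne0}v_h(s,a)\Big|.$$
By Cauchy–Schwarz, $\|v_h\|^2$ is at most nine times the $h$-th bracket in $\psi$. So $\psi(v)\ge\frac59\mu\|v\|^2$, which proves (A1).

**Case 1: $\bar P\le d^2H^3$.** Let $x^0$ be the occupancy measure of the policy that always plays $0$. It does not depend on $\vartheta$. In every episode use
$$f(x)=\tfrac12\sum_{h,a}(x-x^0)_h(\mathsf b,a)+\psi(x-x^0).$$
For $q\in\Delta(\mathbb P)$, the affine part equals $-\sum_h\frac{H-h}2\sum_aq_h(\mathsf c,a)\langle a,\vartheta_h\rangle$. Set
$$\epsilon=\frac1{200}\Big(\frac\mu{mK}\Big)^{1/3},\qquad\tau=\frac{m\epsilon}{600\mu},\qquad T=60K\tau,$$
and draw the coordinates $\vartheta_{h,i}$ independently and uniformly from $\{\pm\epsilon\}$. The assumption on $K$ gives $m\epsilon\le\mu/H$, and hence $\tau\le1/(eH)$.

*The comparator.* At each stage $h\ge2$, it puts mass $\tau$ on $(\mathsf c,\operatorname{sign}\vartheta_h)$. Otherwise it plays $0$. The masses of $\mathsf g$ and $\mathsf b$ change by at most $H\tau m\epsilon\le\tau$, so each bracket in $\psi$ is at most $5\tau^2$. Since $(H-1)(H-2)\ge H^2/3$,
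$$f(q^c)\le-\frac{(H-1)(H-2)}4\tau m\epsilon+25\mu H^2\tau^2\le-\frac{H^2\tau m\epsilon}{24}.\tag{16}$$

*The learner.* Let $u_{k,h}=\sum_{a\ne0}q_{k,h}(\mathsf c,a)$ and $\chi_{k,h}=\mathbb 1\{\sum_{j\le k}u_{j,h}\le T\}$. Both are functions of $\pi_1,\dots,\pi_k$ alone. Put
$$Y_{h,i}=\sum_k\chi_{k,h}\sum_aq_{k,h}(\mathsf c,a)\,a_i\in[-T,T].$$
Suppose $T_h=\sum_ku_{k,h}$ exceeds $T$. Then the total quadratic cost at stage $h$ is at least $5\mu HT_h^2/K\ge\frac12Hm\epsilon T_h$. This covers all the affine gain from stage $h$ in the episodes with $\chi_{k,h}=0$. If $T_h\le T$, there are no such episodes. In either case,
$$\sum_kf(q_k)\ge-\sum_h\frac{H-h}2\sum_i\vartheta_{h,i}Y_{h,i}.$$

Fix all coordinates of $\vartheta$ except $(h,i)$. Stop the interaction just before running the first episode with $\chi_{k,h}=0$. The variable $Y_{h,i}$ is a function of this stopped history. Under the two signs of $\vartheta_{h,i}$, only the transitions from $\mathsf c$ at stage $h$ with $a\ne0$ differ. Each such transition contributes KL divergence at most $(2\epsilon)^2/(3/16)\le22\epsilon^2$, and their expected number is at most $T$. The chain rule and Pinsker's inequality give
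$$\mathbb E[\vartheta_{h,i}Y_{h,i}]\le\epsilon T\sqrt{11T\epsilon^2}\le\frac{\epsilon T}{1440},$$
where we used $T\epsilon^2=1/(10\cdot200^3)$. Thus $\mathbb E\sum_kf(q_k)\ge-KH^2\tau m\epsilon/48$. Together with (16),
$$\mathbb E[\text{D-Reg}_K]\ge\frac{KH^2\tau m\epsilon}{48}\gtrsim H^2d^{4/3}(K/\mu)^{1/3}.$$
Some value of $\vartheta$ attains this average.

**Case 2: $\bar P>d^2H^3$.** Set $\vartheta=0$ and fix an action $a^\circ\ne0$. For $|t|\le1/6$, let $x^t$ be the occupancy measure that puts mass $\frac16+t$ on $(\mathsf w,a^\circ)$ at every stage and otherwise plays $0$. With independent uniform signs $\varsigma_k$, let
$$f_k(x)=\frac{\varsigma_k}2\sum_h\Big(x_h(\mathsf w,a^\circ)-\frac16\Big)+\psi(x-x^0).$$
The learner's expected loss is nonnegative.

Let $b=\lceil(K/(\mu\bar P))^{2/3}\rceil$ and $\tau=1/(90\mu H\sqrt b)$. The assumptions give $b\le K$, $b\le2(K/(\mu\bar P))^{2/3}$ and $\tau\le1/90$. Form $\lfloor K/b\rfloor$ blocks of length $b$. On each block the comparator is $x^{\pm\tau}$, with sign opposite to the sum of the $\varsigma_k$ in that block. On the remaining episodes it is $x^0$. Its path length is at most $4H\tau K/b\le\bar P$.

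By Khintchine's inequality, the expected absolute sum of the signs in a block is at least $\sqrt{b/2}$. The comparator's expected loss per block is therefore at most
$$-\frac{H\tau\sqrt b}3+15b\mu H^2\tau^2=-\frac1{540\mu}.$$
The expected regret is at least $\lfloor K/b\rfloor/(540\mu)\gtrsim\bar P^{2/3}(K/\mu)^{1/3}$. Some sign sequence attains this average. ∎

## F Proof of Theorem 3

Use the MDP of Appendix E with $m=1$. Let $\epsilon=1/(16\sqrt K)$, $\vartheta_2=\frac18\pm\epsilon$, and $\vartheta_h=0$ for $h\ne2$. Let $\pi^t$ play action $1$ with probability $t$ at state $\mathsf c$ in stage 2, and action $0$ otherwise. Let $x^0$ be the occupancy measure of $\pi^{1/2}$ when $\vartheta_2=1/8$. Define
$$f(x)=\frac14\Big|\sum_ax_3(\mathsf g,a)-\frac9{16H}\Big|^{1+\nu}+\frac14\|x-x^0\|_2^2.$$
Its subgradients are bounded by one. Since $M=12H$, it is $1/(24H)$-strongly convex. The Bregman divergence of $|t|^{1+\nu}$ is at most $2|t-t'|^{1+\nu}$, so (A2) holds with $L=1$.

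The comparator $\pi^{1/(16\vartheta_2)}$ makes the first term vanish. Its occupancy measure differs from $x^0$ in two coordinates, each by at most $8\epsilon/H$. Its total loss is thus at most $2K\epsilon^2\le1$.

Let $t_k=\pi_{k,2}(1|\mathsf c)-\pi_{k,2}(-1|\mathsf c)$. Then
$$f(q_k)\ge\frac14\Big|\frac{\vartheta_2t_k-1/16}H\Big|^{1+\nu}.$$
This is at least $\frac14(\epsilon/(2H))^{1+\nu}$ in two situations: when $t_k\ge\frac12$ and $\vartheta_2=\frac18+\epsilon$, and when $t_k<\frac12$ and $\vartheta_2=\frac18-\epsilon$. The laws of the interaction under the two signs have KL divergence at most $22K\epsilon^2$, so their total variation distance is at most $1/4$. For a uniformly random sign, one of the two situations therefore occurs with probability at least $3/8$ in each episode. Summing over $k$ proves the claim. ∎

## G Supporting Lemmas

**Lemma 6 (Ball et al., 1994).** *For $p\in(1,2]$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$.*

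**Lemma 7 (Performance difference; Kakade and Langford, 2002).** *For any reward, kernel and policies $\pi,\pi'$,*
$$V_h^\pi(s)-V_h^{\pi'}(s)=\mathbb E_\pi\Big[\sum_{i\ge h}\big\langle\pi_i(\cdot|s_i)-\pi'_i(\cdot|s_i),\,Q_i^{\pi'}(s_i,\cdot)\big\rangle\,\Big|\,s_h=s\Big].$$

**Lemma 8.** *Let $(Y_j)$ be adapted with $|Y_j|\le1$, and let $\mathbb E_j$ denote expectation given the past. Each of the following holds for all $k$ with probability at least $1-\delta$.*

*(a) $\sum_{j\le k}(Y_j-\mathbb E_jY_j)\le\sum_{j\le k}\mathbb E_jY_j^2+\log(1/\delta)$.*

*(b) If $Y_j\ge0$, then $\sum_{j\le k}\mathbb E_jY_j\le2\sum_{j\le k}Y_j+2\log(1/\delta)$.*

*Proof.* We have $e^y\le1+y+y^2$ for $y\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence $\exp\sum_j(Y_j-\mathbb E_jY_j-\mathbb E_jY_j^2)$ in case (a), and $\exp\sum_j(\frac12\mathbb E_jY_j-Y_j)$ in case (b), are supermartingales. Apply Ville's inequality. ∎

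**Lemma 9 (Cover and Thomas, 2006, Theorem 11.2.1).** *The empirical distribution $\hat p$ of $n$ independent samples from a distribution $p$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$.*
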